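# Submatrix Selection along a Matrix Product: Sharp Dimension-Free Bounds via Interlacing Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Xu and Xu bounded the smallest spectral norm of a $k\times k$ submatrix of an arbitrary $d\times d$ matrix. We ask the same question for a product of $L$ matrices, when $k=pd$ coordinates are kept at both ends and between every two consecutive factors. For contractions and $p<L/(L+1)$, the product of the selected submatrices can be given squared norm at most $\frac{(L+1)^{L+1}}{L^L}(1-p)p^L$. This bound is optimal for every such $L$ and $p$ as $d\to\infty$. If in addition the factors have squared Frobenius norm at most $\beta d$ and $p\le 1/3$, the optimal dimension-free decay rate is exactly $p^2+p(1-p)\beta$ per factor. Both results improve exponentially in $L$ on products of the known single-matrix bounds. One selection also attains these rates, up to an arbitrarily small loss, on all subproducts of an infinite sequence.

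**Mathematics Subject Classification:** 15A60, 26C10, 46L54

## 1 Introduction

Layered linear networks and time-varying linear systems are described by products of matrices. Removing units from the layers, or erasing state coordinates at each step, replaces every factor by a submatrix. Neighbouring submatrices are linked, because the columns kept in one factor are the rows kept in the next. We determine how strongly such a selection can be guaranteed to damp the whole product.

### 1.1 Chained Submatrix Selection

Write $[d]=\{1,\dots,d\}$, and let $A_{S,R}$ be the submatrix of $A$ with rows in $S$ and columns in $R$. A *contraction* is a matrix with $\|A\|_2\le1$.

In their study of generalized column and row selection, Cai, Xu and Xu proved the following [3, Theorem 1.4]. If $A\in\mathbb R^{d\times d}$ is a contraction, $\|A\|_{\rm F}^2=\beta d$ and $p=k/d<1/(1+\beta)$, then some $k$-sets $S,R$ satisfy

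$$\|A_{S,R}\|_2\le(1-\beta)p+2\sqrt{p(1-p)\beta}.\tag{1.1}$$

No condition on the diagonal is needed, since $S$ and $R$ may differ. For a product, this freedom is available at every interface.

**Problem 1.1 (Chained Submatrix Selection).** Given $A^{(j)}\in\mathbb R^{d_{j-1}\times d_j}$ for $j\in[L]$, and integers $k_j\in[d_j]$ for $0\le j\le L$, find a *chain* $\mathcal S=(S_0,\dots,S_L)$ with $S_j\subset[d_j]$ and $|S_j|=k_j$ that minimizes the spectral norm of

$$M_{\mathcal S}:=A^{(1)}_{S_0,S_1}A^{(2)}_{S_1,S_2}\cdots A^{(L)}_{S_{L-1},S_L}.$$

The case $L=1$ is [3, Problem 1.3]. For $L\ge2$, the matrix $M_{\mathcal S}$ is in general not a submatrix of the full product. Deleting an interior coordinate can even increase its norm.

### 1.2 Contributions

#### 1.2.1 Products of Contractions

**Theorem 1.1.** *Let $A^{(1)},\dots,A^{(L)}$ be contractions and let $W>0$. A chain can be selected iteratively such that*

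$$\|M_{\mathcal S}\|_2^2\le\frac{k_0+W}{W}\prod_{j=1}^L\frac{k_j+W}{d_j+W}.\tag{1.2}$$

*In particular, if all $d_j=d$, all $k_j=k$ and $p=k/d<L/(L+1)$, then some chain satisfies*

$$\|M_{\mathcal S}\|_2^2\le\frac{(L+1)^{L+1}}{L^L}(1-p)\,p^L\le e(L+1)(1-p)\,p^L.\tag{1.3}$$

**Remark 1.1.** When $p=1/2$, every $k\times k$ submatrix of an orthogonal matrix can have norm $1-o(1)$. Nevertheless, (1.3) already gives $27/32$ for two factors.

The restriction on $p$ is necessary. If $p>L/(L+1)$, any $L+1$ subspaces of dimension $k$ share a nonzero vector. Orthogonal factors then give $\|M_{\mathcal S}\|_2=1$ for every chain.

#### 1.2.2 Factors with Small Frobenius Norm

We next bring in the parameter $\beta$ of (1.1). From here on, in Section 1, all factors are $d\times d$ and all sets have size $k$, with $1\le k<d$. For $p=k/d$ and $\beta\in[0,1]$, put

$$\gamma:=p^2+p(1-p)\beta.$$

**Theorem 1.2.** *Let $A^{(1)},\dots,A^{(L)}$ be contractions satisfying one of the following conditions:*

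- *(a) every row of every factor has squared length at most $\beta$;*
- *(b) $\|A^{(j)}\|_{\rm F}^2\le\beta d$ for every $j$, and $p\le1/3$.*

*Let $\varepsilon\in(0,1]$ and $\eta=p(1-p)\varepsilon^2/100$. If $d\ge2\eta^{-10}$, then some chain satisfies*

$$\|M_{\mathcal S}\|_2^2\le2\eta^{-9}(\gamma+\varepsilon)^L.$$

Neither the prefactor nor the threshold on $d$ depends on $L$. Choosing instead $\varepsilon=\gamma/L$ gives the bound $O_p(L^{18})\,\gamma^L$ for all large $d$.

Both theorems have a version that controls all subproducts simultaneously.

**Corollary 1.1.** *Let $A^{(1)},A^{(2)},\dots$ be contractions, let $\varepsilon\in(0,1]$, and write $M_{i,j}=A^{(i+1)}_{S_i,S_{i+1}}\cdots A^{(j)}_{S_{j-1},S_j}$.*

1. *There are $k$-sets $S_0,S_1,\dots$ with $\|M_{i,j}\|_2^2\le(2+p/\varepsilon)^2(p+2\varepsilon)^{j-i}$ for all $i<j$.*
2. *Under the hypotheses of Theorem 1.2, there are $k$-sets with $\|M_{i,j}\|_2^2\le\eta^{-10}(\gamma+2\varepsilon)^{j-i}$ for all $i<j$.*

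*The set $S_j$ depends only on the first $j$ factors in part 1, and on the first $j+1$ factors in part 2.*

#### 1.2.3 Optimality

The constant in (1.3) and the rate $\gamma$ cannot be improved.

**Theorem 1.3.** *Fix $L\ge1$, $p\in(0,1)$, $\beta\in(0,1]$ and $\varepsilon>0$, and let $k=\lfloor pd\rfloor$. The following hold for all sufficiently large $d$.*

1. *If $p<L/(L+1)$, there are orthogonal factors for which every chain satisfies $\|M_{\mathcal S}\|_2^2\ge\frac{(L+1)^{L+1}}{L^L}(1-p)p^L-\varepsilon$.*
2. *There are contractions, with all rows of squared length at most $\beta$, for which every chain satisfies $\|M_{\mathcal S}\|_2^2\ge p^2\gamma^{L-1}-\varepsilon$.*

**Remark 1.2.** The proof of Theorem 1.1 is a greedy procedure, whereas Theorem 1.2 is an existence result whose prefactor we have not optimized. We do not know whether condition (b) needs the restriction $p\le1/3$.

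### 1.3 Related Work

**Selection from one matrix.** The closest results are (1.1) and Ravichandran's theorem on principal submatrices [15]. For $p\le1/2$, applying the latter to one factor after another gives the dimension-free bound $(4p(1-p))^L$. This agrees with (1.3) at $L=1$ and is exponentially weaker as $L$ grows.

The bound (1.1) does not produce compatible sets for neighbouring factors. Even if it did, its square exceeds $\gamma$ whenever $\beta>0$ and $p\le1/3$. For $\beta=p\to0$, the two rates are asymptotic to $9p^2$ and $2p^2$.

Later work on CUR decompositions [4], restricted invertibility with group constraints [5] and higher-rank Kadison–Singer problems [9] treats a single matrix or a sum. We know of no earlier study of Problem 1.1.

**Random products.** For contractions, independent uniform sets give $\mathbb E\|M_{\mathcal S}\|_{\rm F}^2\le kp^L$. Concentration inequalities for products [7] also depend on the dimension. Random selection cannot avoid this dependence. For identity factors, the norm typically remains $1$ until $L$ is about $\log d/\log(1/p)$.

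The right side of (1.3) is the spectral edge for a product of free projections. See [16] for the underlying transform and [8] for norms of free products.

**Methods.** We use interlacing families [11, 12] and barrier functions [1, 12]. Our potential $u_W$ is the inverse moment transform of Marcus, Spielman and Srivastava [13]. The root estimate inside Lemma 4.1 is a special case of their convolution inequalities; see also [15]. Rewriting a signed rank-two perturbation as a positive rank-one perturbation comes from [11], and a related rounding theorem appears in [10].

Theorem 1.2 needs more, because losing any fixed factor per step would change the rate. We remove the coordinates that obstruct the barrier argument by a fixed-point construction. An additional row and column then enforce the cardinality.

## 2 Preliminaries

### 2.1 Notations

We write $P_S$ for the coordinate projection onto $S$, and $X\oplus Y$ for a block diagonal matrix. Let $W>0$, and let $f$ be a polynomial whose roots $\lambda_1,\dots,\lambda_n$ are all nonnegative. Define

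$$u_W(f):=\inf\Big\{u>\max_i\lambda_i:\ \sum_{i=1}^n\frac{\lambda_i}{u-\lambda_i}\le W\Big\}.$$

The sum equals $uf'(u)/f(u)-n$. For $X\succeq0$, set $u_W(X):=u_W(\det[xI-X])$. Zero roots do not affect $u_W$, so $u_W(NN^{\rm T})=u_W(N^{\rm T}N)$.

### 2.2 Linear Algebra

**Lemma 2.1.** *Let $X,Y\succeq0$.*

1. *For $u>0$, we have $u_W(X)\le u$ if and only if $X\prec uI$ and $\operatorname{Tr}[X(uI-X)^{-1}]\le W$. In particular, $\|X\|_2\le u_W(X)$, and a projection of rank $k\ge1$ has $u_W=1+k/W$.*
2. *If $X\preceq Y$, then $u_W(X)\le u_W(Y)$. If $A$ is a contraction, then $u_W(A^{\rm T}XA)\le u_W(X)$.*
3. *The function $u_W$ is positively homogeneous and subadditive. The map $N\mapsto u_W(N^{\rm T}N)^{1/2}$ satisfies the triangle inequality.*

*Proof.* Part 1 restates the definition. Part 2 holds because $u_W$ is nondecreasing in each eigenvalue.

Homogeneity is clear. The set $\{X\succeq0:u_W(X)\le1\}$ is convex because $\operatorname{Tr}[(I-X)^{-1}]$ is convex, and this gives subadditivity. For the last assertion, optimize over $t>0$ in

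$$(N_1+N_2)^{\rm T}(N_1+N_2)\preceq(1+t)N_1^{\rm T}N_1+(1+t^{-1})N_2^{\rm T}N_2.\qquad\square$$

### 2.3 Interlacing and Real Stability

A real polynomial is *real stable* if it does not vanish when all variables have positive imaginary part. In one variable this means real-rooted.

**Lemma 2.2** ([2, Proposition 2.4], [12, Section 3.2], [17, Lemma 2.4]). *If $H$ is symmetric and all $\Gamma_i\succeq0$, then $\det[H+\sum_iz_i\Gamma_i]$ is real stable or zero. This property is preserved by $\partial_{z_i}$, by $1-\partial_{z_i}$, and by assigning a real value to a variable.*

A point $z$ is *above the roots* of $g$ if $g(z+t)>0$ for all coordinatewise nonnegative $t$. At such a point, write $\Phi_g^i(z)=\partial_{z_i}g(z)/g(z)$.

**Lemma 2.3** ([12, Lemmas 5.9 and 5.10]). *Let $z$ be above the roots of a real stable polynomial $g$. Suppose that $\theta>0$ and $\Phi^j_g(z)\le1-1/\theta$. Then $z+\theta e_j$ is above the roots of $(1-\partial_{z_j})g$, and*

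$$\Phi^i_{(1-\partial_{z_j})g}(z+\theta e_j)\le\Phi^i_g(z)\quad\text{for every } i.$$

The interlacing method controls $u_W$ in the same way as it controls the largest root.

**Lemma 2.4.** *Let $f_1,\dots,f_m$ be monic polynomials of degree $n$ with nonnegative roots, all of whose convex combinations are real-rooted. If $f$ is a combination of them with positive weights, then $u_W(f_i)\le u_W(f)$ for some $i$.*

*Proof.* Let $g$ be a convex combination of the $f_i$. Its roots $\lambda_l$ are nonnegative, since all $f_i$ have the same strict sign on $(-\infty,0)$. Consider

$$\mathcal Dg:=(n+W)g-xg'=g\cdot\Big(W-\sum_l\frac{\lambda_l}{x-\lambda_l}\Big).$$

For nonreal $x$, the sum is nonreal unless all $\lambda_l$ vanish. Thus $\mathcal Dg$ is real-rooted. Its leading coefficient is $W$ and its largest root is $u_W(g)$.

Since $\mathcal D$ is linear, all convex combinations of the $\mathcal Df_i$ are real-rooted. They therefore have a common interlacing [12, Lemma 3.5]. Hence one of them has largest root at most that of $\mathcal Df$ [12, Lemma 3.2]. $\square$

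## 3 Properties of the Expected Polynomial

Selecting coordinates between two matrices produces a sum of nonsymmetric rank-one terms. We attach a polynomial to such a sum.

**Definition 3.1.** Let $N_0\in\mathbb R^{n\times n}$, and let $m_c,a_c\in\mathbb R^n$ for $c$ in a finite set $T$. Let $\xi_c$ be independent random variables, each taking at most two values, with mean zero and variance $\sigma_c^2$. Put

$$N:=N_0+\sum_{c\in T}\xi_cm_ca_c^{\rm T},\qquad F(x):=\mathbb E\det[xI-NN^{\rm T}].$$

**Proposition 3.1.** *For arbitrary $t_c>0$, set*

$$H(x)=\begin{pmatrix}xI&-N_0\\-N_0^{\rm T}&I\end{pmatrix},\qquad\Gamma_c=\frac{\sigma_c^2}{t_c}m_cm_c^{\rm T}\oplus t_ca_ca_c^{\rm T}.$$

*Then*

$$F(x)=\prod_{c\in T}(1-\partial_{z_c})\det\Big[H(x)+\sum_{c\in T}(1+z_c)\Gamma_c\Big]\Big|_{z=0}.\tag{3.1}$$

*Proof.* See Appendix A.1. $\square$

**Lemma 3.1.** *The roots of $F$ are real and nonnegative, and some outcome of the $\xi_c$ satisfies $u_W(NN^{\rm T})\le u_W(F)$.*

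*Proof.* Real-rootedness follows from (3.1) and Lemma 2.2. There are no negative roots, since $F$ averages characteristic polynomials of positive semidefinite matrices.

Fix the variables one at a time. When $\xi_c$ is next, a convex combination of the conditional expected polynomials amounts to changing the law of $\xi_c$. Move its new mean, and all terms already fixed, into $N_0$. The combination then has the form in Definition 3.1, so it is real-rooted. By Lemma 2.4, some value of $\xi_c$ does not increase $u_W$ of the conditional expected polynomial. $\square$

## 4 Products of Contractions: Proof of Theorem 1.1

**Lemma 4.1.** *For every positive semidefinite $X\in\mathbb R^{n\times n}$ and every $k\in[n]$, some $k$-set $S$ satisfies*

$$u_W(X_{S,S})\le\frac{k+W}{n+W}\,u_W(X).$$

*It can be found by repeatedly deleting the index whose removal minimizes $u_W$.*

*Proof.* The factors telescope, so it suffices to treat $k=n-1\ge1$ and $X\ne0$.

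Let $f=\det[xI-X]$, and let $f_i$ be the characteristic polynomial after deleting index $i$. We have

$$\sum_i\mu_if_i=\partial_s\det[xI-X+s\operatorname{diag}(\mu)]\big|_{s=0}.$$

By Lemma 2.2, every convex combination of the $f_i$ is real-rooted. Also $\sum_if_i=f'$. By Lemma 2.4, it remains to bound $u_W(f')$.

Let $\lambda_i$ be the roots of $f$, and put

$$u=u_W(X),\qquad\alpha=\frac u{n+W},\qquad v=u-\alpha=(n-1+W)\alpha.$$

The positive numbers $\alpha/(u-\lambda_i)$ sum to $1$. Since $n\ge2$, each is less than $1$, so $v>\max_i\lambda_i$.

Set $\zeta_i=\alpha/(v-\lambda_i)$. Then $\sum_i\zeta_i/(1+\zeta_i)=1$, and Cauchy–Schwarz gives $(\sum_i\zeta_i)^2\le\sum_i\zeta_i(1+\zeta_i)$. Hence

$$\alpha\frac{f''(v)}{f'(v)}=\frac{(\sum_i\zeta_i)^2-\sum_i\zeta_i^2}{\sum_i\zeta_i}\le1.$$

Thus $vf''(v)/f'(v)\le n-1+W$, which says that $u_W(f')\le v$. $\square$

*Proof of Theorem 1.1.* Choose any $S_0$ and set $X_0=P_{S_0}$, so that $u_W(X_0)=1+k_0/W$. Given $X_{j-1}$, obtain $S_j$ by applying Lemma 4.1 to $A^{(j)\rm T}X_{j-1}A^{(j)}$. Set

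$$X_j=P_{S_j}A^{(j)\rm T}X_{j-1}A^{(j)}P_{S_j}.$$

Lemma 2.1 gives $u_W(X_j)\le\frac{k_j+W}{d_j+W}u_W(X_{j-1})$. Since $\|M_{\mathcal S}\|_2^2=\|X_L\|_2$, we obtain (1.2).

For equal sizes and $W=wd$, the right side of (1.2) is

$$\varphi(w):=\frac{(p+w)^{L+1}}{w(1+w)^L}.\tag{4.1}$$

Its derivative has the sign of $w(L-(L+1)p)-p$. The minimum is therefore attained at $w=p/(L-(L+1)p)$, and it equals $\frac{(L+1)^{L+1}}{L^L}(1-p)p^L$. $\square$

## 5 Factors with Small Frobenius Norm: Proof of Theorem 1.2

Section 4 uses nothing about a factor except its norm. To gain from $\beta$, we choose $S$ with the next factor $A$ in view and estimate $u_W(A^{\rm T}P_SXP_SA)$ directly. Throughout this section, $0<\eta\le1/100$.

### 5.1 Estimation of $u_W(F)$

**Lemma 5.1.** *In the setting of Definition 3.1, let $u>0$ and $b_c>0$, and put*

$$Z=\frac{N_0N_0^{\rm T}}{1-\eta}+(1+2\eta)\sum_c\sigma_c^2b_c\,m_cm_c^{\rm T}.$$

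*Suppose that $u_W(Z)\le u$. With $G=(uI-Z)^{-1}$, suppose also that*

- *(i) $\sum_cb_c^{-1}a_ca_c^{\rm T}\preceq\frac12\eta^{-5}I$;*
- *(ii) $\sigma_c^2b_c\,m_c^{\rm T}Gm_c\le\eta^7$ for every $c$;*
- *(iii) $(1-\eta)^{-1}\|a_c\|^2+(1-\eta)^{-2}(N_0a_c)^{\rm T}G(N_0a_c)\le b_c$ for every $c$.*

*Then $u_W(F)\le u$.*

*Proof.* Use Proposition 3.1 with $t_c=\eta^3/b_c$, and let $g(x,z)$ be the determinant in (3.1). Put $\theta=1+\eta^3(1+2\eta)$. At $x=u$ and $z_c=-\theta$, the matrix inside the determinant is

$$K=H(u)-(1+2\eta)\sum_c\big(\sigma_c^2b_c\,m_cm_c^{\rm T}\oplus\eta^6b_c^{-1}a_ca_c^{\rm T}\big).$$

By (i),

$$K\succeq K_0:=\begin{pmatrix}uI-(1+2\eta)\sum_c\sigma_c^2b_c\,m_cm_c^{\rm T}&-N_0\\-N_0^{\rm T}&(1-\eta)I\end{pmatrix}.$$

The Schur complement of the lower right block of $K_0$ is $uI-Z\succ0$. Hence $K\succ0$, and the point $(u,-\theta,\dots,-\theta)$ is above the roots of $g$.

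Moreover $K^{-1}\preceq K_0^{-1}$, and the diagonal blocks of $K_0^{-1}$ are

$$G\qquad\text{and}\qquad(1-\eta)^{-1}I+(1-\eta)^{-2}N_0^{\rm T}GN_0.$$

At this point, (ii) and (iii) therefore give

$$\Phi_g^x\le\operatorname{Tr}G,\qquad\Phi_g^{z_c}=\operatorname{Tr}[K^{-1}\Gamma_c]\le\eta^4+\eta^3\le1-1/\theta.$$

Apply Lemma 2.3 once for each $c$, moving $z_c$ from $-\theta$ to $0$. It follows that $u$ exceeds all roots of $F$ and that $F'(u)/F(u)\le\operatorname{Tr}G$. Consequently,

$$uF'(u)/F(u)-n\le u\operatorname{Tr}G-n=\operatorname{Tr}[ZG]\le W.\qquad\square$$

### 5.2 Selection between Two Factors

**Lemma 5.2.** *Let $d\ge2\eta^{-10}$, $W=\eta^9d$ and $\gamma\in[0,1]$. Let $A\in\mathbb R^{d\times d}$ be a contraction with rows $a_c^{\rm T}$. Suppose that $q_1,\dots,q_d\in[0,1]$ satisfy*

$$q_c^2+q_c(1-q_c)\|a_c\|^2\le\gamma\qquad(c\in[d]).\tag{5.1}$$

*For every $X\succeq0$ with $u_W(X)\le1$, there is a set $S$ such that*

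$$\Big||S|-\sum_cq_c\Big|\le4\eta d\qquad\text{and}\qquad u_W(A^{\rm T}P_SXP_SA)\le\gamma+7\eta.$$

*Proof.* **Step 1: adjusting the probabilities.** Let $m_c$ be the columns of $X^{1/2}$, and write $|v|_X^2=v^{\rm T}(I-X)^{-1}v$. Then $\sum_c|m_c|_X^2\le W$. For $\pi\in[0,1]^d$, define

$$B(\pi)=X^{1/2}\operatorname{diag}(\pi)A,\qquad\ell_c(\pi)=|m_c|_X^2+|B(\pi)a_c|_X^2.$$

The vectors $B(\pi)a_c$ are the columns of $X^{1/2}\operatorname{diag}(\pi)AA^{\rm T}$, and $\operatorname{diag}(\pi)AA^{\rm T}$ is a contraction. Hence $\sum_c\ell_c(\pi)\le2W$ for every $\pi$.

We need $\ell_c$ to be small on every coordinate that can be selected. Discarding one coordinate changes $\ell_c$ on the others, so we adjust all probabilities together. By Brouwer's theorem, some $\pi\in[0,1]^d$ satisfies

$$\pi_c=q_c\max\{0,\,1-\eta^{-8}\ell_c(\pi)\}\qquad(c\in[d]).$$

Put $T=\{c:\pi_c>0\}$ and $B=B(\pi)$. Then

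$$0\le\sum_c(q_c-\pi_c)\le2\eta d,\qquad\ell_c(\pi)<\eta^8\quad(c\in T).\tag{5.2}$$

The left side of (5.1) is nondecreasing in $q_c$, so (5.1) also holds with $\pi_c$ in place of $q_c$.

**Step 2: encoding the cardinality.** Include each $c\in T$ in $S$ independently with probability $\pi_c$. Set $\xi_c=\mathbf 1_{\{c\in S\}}-\pi_c$, so that $\sigma_c^2=\pi_c(1-\pi_c)\le1/4$. Apply Definition 3.1 in dimension $d+1$ to

$$N_0=B\oplus0,\qquad\hat m_c=\big(m_c,\ \eta/\sqrt d\big),\qquad\hat a_c=\big(a_c,\ \eta^{-2}/\sqrt d\big).$$

The upper left $d\times d$ block of $N$ is $X^{1/2}P_SA$. Its last diagonal entry is

$$N_{d+1,d+1}=\frac{|S|-\sum_c\pi_c}{\eta d}.\tag{5.3}$$

**Step 3: verifying Lemma 5.1.** Take $u=\gamma+7\eta$ and $b_c=\|a_c\|^2+3\eta$. We have

$$BB^{\rm T}\preceq\sum_c\pi_c^2m_cm_c^{\rm T},\qquad\hat m_c\hat m_c^{\rm T}\preceq(1+\eta)\big(m_cm_c^{\rm T}\oplus\eta/d\big).$$

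Also $\pi_c^2+\sigma_c^2b_c\le\gamma+\frac34\eta$ and $\sigma_c^2b_c\le\frac12$. It follows that

$$Z\preceq\Big((1+4\eta)\big(\gamma+\tfrac34\eta\big)X\Big)\oplus\eta\preceq u\Big(\frac X{1+\eta}\oplus\frac12\Big).$$

Since $W\ge2/\eta$, we obtain

$$\operatorname{Tr}[Z(uI-Z)^{-1}]\le\frac W{1+\eta}+1\le W.$$

Thus $u_W(Z)\le u$. Since $u\ge7\eta$, we also obtain

$$G\preceq\frac1{7\eta}\big((I-X)^{-1}\oplus2\big).\tag{5.4}$$

Condition (i) follows from $b_c\ge3\eta$ and $\sum_c\hat a_c\hat a_c^{\rm T}\preceq(1+\eta^{-4})I$.

For (ii), equations (5.2) and (5.4) give $\hat m_c^{\rm T}G\hat m_c\le(\eta^8+2\eta^2/d)/(7\eta)\le\eta^7$.

For (iii), note that $\|\hat a_c\|^2\le\|a_c\|^2+\eta$ and $N_0\hat a_c=(Ba_c,0)$. By (5.2) and (5.4), the left side of (iii) is at most

$$\frac{\|a_c\|^2+\eta}{1-\eta}+\eta^7\le b_c.$$

**Step 4: selecting an outcome.** Lemmas 3.1 and 5.1 provide a set $S$ with $u_W(N^{\rm T}N)\le u$. Passing to a submatrix does not increase any singular value, so $u_W(A^{\rm T}P_SXP_SA)\le u$.

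Finally, $|N_{d+1,d+1}|\le\sqrt u\le2$. Together with (5.2) and (5.3), this gives the bound on $|S|$. $\square$

### 5.3 Proofs of Theorem 1.2 and Corollary 1.1

**Lemma 5.3.** *Let $\gamma=p^2+p(1-p)\beta$. If a contraction $A$ satisfies (a) or (b) of Theorem 1.2, then (5.1) has a solution with $\sum_cq_c=k$.*

*Proof.* See Appendix A.2. $\square$

*Proof of Theorem 1.2.* Let $W=\eta^9d$. We claim that, for every factor $A$ and every $X\succeq0$, some set $S'$ of size exactly $k$ satisfies

$$u_W(A^{\rm T}P_{S'}XP_{S'}A)\le(\gamma+\varepsilon)\,u_W(X).\tag{5.5}$$

We may assume that $u_W(X)=1$. Take $S$ from Lemmas 5.2 and 5.3. If $|S|=k$, we are done.

Otherwise, let $J=S$ if $|S|>k$, and $J=[d]\setminus S$ if $|S|<k$. In both cases $|J|\ge p(1-p)d$. Lemma 4.1, applied to $X_{J,J}$, gives a set $E\subset J$ of size $\big||S|-k\big|$ with

$$u_W(X_{E,E})\le\frac{4\eta d+W}{p(1-p)d}\le\frac{\varepsilon^2}{20}.$$

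The set $S'=S\triangle E$ has size $k$, and $P_{S'}=P_S\pm P_E$. By Lemma 2.1, the left side of (5.5) is at most

$$\big(\sqrt{\gamma+7\eta}+\varepsilon/\sqrt{20}\big)^2\le\gamma+\varepsilon.$$

This proves the claim.

Start from $X_0=I$, for which $u_W(X_0)=1+\eta^{-9}$. Use (5.5) to choose $S_{j-1}$, and put

$$X_j=A^{(j)\rm T}P_{S_{j-1}}X_{j-1}P_{S_{j-1}}A^{(j)}.$$

For any choice of $S_L$, we have $\|M_{\mathcal S}\|_2^2\le u_W(X_L)\le2\eta^{-9}(\gamma+\varepsilon)^L$. $\square$

*Proof of Corollary 1.1.* For part 1, take $W=\varepsilon d$, $r=p+2\varepsilon$ and $C=1+p/\varepsilon$. Start from $X_0=P_{S_0}$, choose $S_j$ by Lemma 4.1, and set

$$X_j=P_{S_j}+r^{-1}P_{S_j}A^{(j)\rm T}X_{j-1}A^{(j)}P_{S_j}.$$

For part 2, take $W=\eta^9d$, $r=\gamma+2\varepsilon$ and $C=2\eta^{-9}$. Start from $X_0=I$, choose $S_{j-1}$ by (5.5), and set

$$X_j=I+r^{-1}A^{(j)\rm T}P_{S_{j-1}}X_{j-1}P_{S_{j-1}}A^{(j)}.$$

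In both cases $u_W(X_0)\le C$, and subadditivity gives

$$u_W(X_j)\le C+(1-\varepsilon/r)\,u_W(X_{j-1}).$$

Hence $u_W(X_j)\le Cr/\varepsilon$ for all $j$, and $Cr/\varepsilon$ is at most the stated prefactor. Expanding the recursion shows that $(X_j)_{S_j,S_j}\succeq r^{i-j}M_{i,j}^{\rm T}M_{i,j}$ for every $i<j$. $\square$

## 6 Optimality of the Bounds: Proof of Theorem 1.3

We use two standard facts.

**Concentration** [14, Theorem 5.17]. Let $\psi$ be $\Lambda$-Lipschitz on $SO(d)^{L+1}$ for the $\ell_2$-sum of the Frobenius metrics, with $d\ge3$. Under Haar measure,
$$\mathbb P(|\psi-\mathbb E\psi|>t)\le2e^{-c_0dt^2/\Lambda^2},$$
where $c_0>0$ is an absolute constant.

**Freeness** [6, 16]. Let $Q_0,\dots,Q_L$ be independent uniformly random projections of rank $\lfloor pd\rfloor$. As $d\to\infty$, the expected normalized moments of the squared singular values of $Q_0\cdots Q_L$ converge to the moments of a measure $\mu$ on $[0,1]$. The $S$-transform of $\mu$ is $\big(\frac{1+w}{p+w}\big)^{L+1}$. With $\varphi$ as in (4.1), this means that for large $u$,

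$$u=\varphi(w(u)),\qquad\text{where }w(u)=\int\frac x{u-x}\,d\mu(x).\tag{6.1}$$

*Proof of Theorem 1.3.* Let $U_0,\dots,U_L$ be independent Haar matrices in $SO(d)$, and let $\Pi$ be a fixed orthogonal projection. Set $A^{(j)}=U_{j-1}^{\rm T}\Pi U_j$.

For a fixed chain, the matrices $Q_j=U_jP_{S_j}U_j^{\rm T}$ are independent uniform projections. The matrix $M_{\mathcal S}$ has the same nonzero singular values as $Q_0\Pi Q_1\Pi\cdots\Pi Q_L$.

Fix an integer $s\ge1$, and put

$$\psi_{\mathcal S}=d^{-1}\operatorname{Tr}[(M_{\mathcal S}^{\rm T}M_{\mathcal S})^s].$$

This is the normalized trace of a product of boundedly many contractions. It is therefore $O_{s,L}(d^{-1/2})$-Lipschitz in the $U_j$, and deviations of any fixed size have probability $e^{-\Omega(d^2)}$.

There are at most $2^{(L+1)d}$ chains, and $\mathbb E\psi_{\mathcal S}$ is the same for all of them. A union bound gives

$$\max_{\mathcal S}|\psi_{\mathcal S}-\mathbb E\psi_{\mathcal S}|\longrightarrow0\quad\text{in probability}.\tag{6.2}$$

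**Part 1.** Take $\Pi=I$, and let $\lambda=\max\operatorname{supp}\mu$. The function $w(u)$ is positive and analytic on $(\lambda,\infty)$, so (6.1) holds on that whole interval. Hence $\lambda\ge\min_{w>0}\varphi(w)$, and this minimum was computed in Section 4.

Choose $s$ with $(\int x^s\,d\mu)^{1/s}>\lambda-\varepsilon$. Since $\|M_{\mathcal S}\|_2^{2s}\ge\psi_{\mathcal S}$, the assertion follows from (6.2).

**Part 2.** Take $0<\beta'<\beta$, and let $\Pi$ have rank $\lfloor\beta'd\rfloor$. Row $c$ of $A^{(j)}$ has squared length $\|\Pi U_{j-1}e_c\|^2$. By concentration, all these numbers are at most $\beta$ with probability tending to one.

For a uniform rank-$k$ projection $Q$, orthogonal invariance gives constants $a,b$ such that

$$\mathbb E[QYQ]=aY+b\operatorname{Tr}[Y]\,I\qquad\text{for all symmetric }Y.$$

Testing $Y=I$ and $Y=e_1e_1^{\rm T}$ yields

$$a+bd=\frac kd,\qquad a+b=\mathbb E\,Q_{11}^2=\frac{k(k+2)}{d(d+2)}.$$

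Thus $a\to p^2$ and $bd\to p(1-p)$. It follows that

$$\mathbb E[\Pi Q\Pi Q\Pi]=\gamma_d\Pi,\qquad\gamma_d\to\gamma':=p^2+p(1-p)\beta'.$$

Averaging over $Q_0,\dots,Q_L$ in turn gives

$$\mathbb E\|M_{\mathcal S}\|_{\rm F}^2=(k/d)^2\gamma_d^{L-1}\operatorname{Tr}\Pi.$$

Use (6.2) with $s=1$, together with $\operatorname{rank}M_{\mathcal S}\le\operatorname{Tr}\Pi$. With probability tending to one, every chain satisfies $\|M_{\mathcal S}\|_2^2\ge p^2(\gamma')^{L-1}-\varepsilon/2$. Taking $\beta'$ close enough to $\beta$ finishes the proof. $\square$

## A Appendix

### A.1 Proof of Proposition 3.1

By Schur's formula,

$$\det[xI-NN^{\rm T}]=\det\begin{pmatrix}xI&-N\\-N^{\rm T}&I\end{pmatrix}.$$

Each $\xi_c$ multiplies a matrix of rank at most two, so the determinant has degree at most two in $\xi_c$. By independence, $F$ depends only on the means and variances of the $\xi_c$. We may therefore replace $\xi_c$ by $s_c\sigma_c$, where the $s_c$ are independent uniform signs.

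Let $v_c=(\sigma_ct_c^{-1/2}m_c,\ s_ct_c^{1/2}a_c)$. Then $\mathbb E\,v_cv_c^{\rm T}=\Gamma_c$, and the block matrix above equals

$$H(x)+\sum_c\Gamma_c-\sum_cv_cv_c^{\rm T}.$$

For any square matrix $K$ and random vector $v$, [12, Lemma 4.2] states that

$$\mathbb E\det[K-vv^{\rm T}]=(1-\partial_z)\det[K+z\,\mathbb E\,vv^{\rm T}]\big|_{z=0}.$$

Applying this to each $v_c$ proves (3.1). $\square$

### A.2 Proof of Lemma 5.3

Under (a), take $q_c=p$.

Under (b), consider

$$h(q)=\frac{\gamma-q^2}{q(1-q)}=1+\frac\gamma q-\frac{1-\gamma}{1-q}.$$

On $[\gamma,\sqrt\gamma]$, this function has negative derivative and decreases from $1$ to $0$. The interval contains $p$, and $h(p)=\beta$. Define $q_c$ by $h(q_c)=\|a_c\|^2$, which gives equality in (5.1).

A direct calculation shows that

$$h(q)-h(p)-h'(p)(q-p)=(q-p)^2\left(\frac\gamma{qp^2}-\frac{1-\gamma}{(1-q)(1-p)^2}\right).$$

The last factor decreases in $q$. At $q=\sqrt\gamma$, it equals

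$$\frac{\sqrt\gamma\,(1-2p)-p^2}{p^2(1-p)^2}\ge\frac{p(1-3p)}{p^2(1-p)^2}\ge0.$$

So $h$ lies above its tangent at $p$ throughout the interval. Summing over $c$ gives

$$0\ge\|A\|_{\rm F}^2-\beta d\ge h'(p)\sum_c(q_c-p),$$

and hence $\sum_cq_c\ge k$. Scaling all $q_c$ down by a common factor makes their sum equal to $k$ and preserves (5.1). $\square$
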